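# ASYMPTOTICALLY OPTIMAL POSITIVE SEMIDEFINITE NOISE FOR DIFFERENTIALLY PRIVATE COVARIANCE PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how large a positive semidefinite noise matrix must be, in Frobenius norm, to make the empirical covariance of points in the unit ball $(\epsilon,\delta)$-differentially private. For fixed $\epsilon,\delta$ and dimension $d\to\infty$, the smallest size attainable with high probability is asymptotically **twice** that of the Gaussian mechanism. We first prove the lower bound. It holds for data-independent noise at every sample size $n$, and for data-dependent noise when $n\gg d^2\log d$. We then match it with the matrix square root of a Wishart matrix. For sparse inverse covariance estimation, this replaces the $\sqrt d$ gap between the Wishart and Gaussian bounds of Wang, Huai and Xu by the sharp factor 2. Those bounds normalize the error by the squared spectral norm of the solution. We also show that, for a large penalty, every data-independent positive semidefinite noise can still be worse than Gaussian noise by a factor of order $\sqrt d$ in the actual error.

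***Index Terms*—** differential privacy, Wishart mechanism, lower bounds, sparse inverse covariance estimation

## 1. INTRODUCTION

Many private learning algorithms add a random matrix to the empirical covariance and pass the result to a non-private solver. It is convenient for this matrix to be positive semidefinite. The optimization problem then stays well posed, and the released matrix is a certified upper bound on the true one. Wang, Huai and Xu [16] use such noise for the following problem.

**Definition 1.** Let $D=(x_1,\dots,x_n)$, where $x_i\in\mathbb R^d$ and $\|x_i\|_2\le1$, and let $S=\frac1n\sum_ix_ix_i^T$. For $\rho>0$ and a symmetric matrix $\Sigma$, put
$$\Theta_\rho(\Sigma)=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\langle\Sigma,\Theta\rangle+\rho\|\Theta\|_1\},$$
where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. *Covariance perturbation* computes a differentially private matrix $\tilde S=S+N/n$ and estimates $\Theta^*=\Theta_\rho(S)$ by $\hat\Theta=\Theta_\rho(\tilde S)$. The mechanism $D\mapsto\tilde S$ is *one-sided* if $N\succeq0$ almost surely on every dataset. It is *additive* if the law of $N$ does not depend on $D$.

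The covariance perturbation theorems of [16] bound the normalized error
$$\mathcal E=\frac{\|\hat\Theta-\Theta^*\|_F}{\max\{\|\Theta^*\|_2^2,\|\hat\Theta\|_2^2\}}.$$
For fixed $(\epsilon,\delta)$, they give $O(d/n)$ with Gaussian noise and $O(d^{3/2}/n)$ with Wishart noise. Remark 3 of [16] weighs the positivity of the second against the accuracy of the first. This leaves open how much accuracy positivity really costs.

We answer this question for fixed $\epsilon>0$, $\delta\in(0,1)$ and $d\to\infty$. The exactly calibrated Gaussian mechanism has $\|N\|_F\sim d/\mu$, for a constant $\mu=\mu(\epsilon,\delta)$ defined in Section 3.

- No one-sided mechanism guarantees $\|N\|_F\le rd$ with probability tending to one if $r<2/\mu$. Here the mechanism is either additive, or arbitrary with $n/(d^2\log d)\to\infty$ (Theorem 1).
- Every $r>2/\mu$ is attained by a multiple of $W^{1/2}$, where $W$ is a Wishart matrix (Theorem 3). With larger constants, this noise has an explicit guarantee in every dimension (Theorem 2).
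- Among additive one-sided mechanisms, $2/\mu$ is the optimal constant in a bound $\mathcal E\le rd/n$ valid for all $n$, $\rho$ and $D$ (Theorem 4).
- When the penalty dominates the entries of the Gaussian noise, a gap of order $\sqrt d$ in $\|\hat\Theta-\Theta^*\|_F$ can reappear, for every additive one-sided mechanism (Theorem 5).

The constraint studied here is $\tilde S\succeq S$. The weaker constraint $\tilde S\succeq0$ costs nothing in Frobenius norm, since one can project onto the cone.

## 2. RELATED WORKS

The closest constructions are those of Sheffet [13] and Shariff and Sheffet [12]. The first proves $(\epsilon,\delta)$-privacy of Wishart noise, and proposes subtracting a multiple of the identity from it. The second also shifts the Gaussian noise of [7] until it is positive semidefinite with high probability. This shift already gives $\|N\|_F=O(d)$, with a constant of $\sqrt5/\mu$ at best. Thus the order $d$ is not new. Our contributions are the sharp lower bound and a noise distribution that attains it. Remark 2 compares the constants.

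Nonnegative scalar noise is studied in [3], and further upper bounds for private precision matrix estimation appear in [14]. Lower bounds for private covariance estimation such as [9, 10] concern rates and do not use one-sidedness.

Sharp constants for unconstrained vector noise are studied in [5, 17]. As in those works, we compare with a Gaussian testing problem in high dimension. Our key inequality (5) is a half-line analogue of Voiculescu's free Cramér–Rao inequality [15], and the quantity $2a-v$ in it comes from the variational form of free Fisher information. The proof does not use free probability. Reductions from general mechanisms to data-independent noise appear in [2]; ours uses mutual information.

## 3. PRELIMINARIES

Datasets are neighbors if they differ in one record. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $\Phi$ for the standard normal distribution function, and $\tau=\frac1d\operatorname{tr}$. For $X\succeq0$, let $\nu_X$ be the uniform distribution on its eigenvalues, and let $g_X(y)=\tau((X+yI)^{-1})$. All limits are taken as $d\to\infty$.

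**Definition 2** ([6]). A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb E\psi(\mathcal A(D))\le e^\epsilon\,\mathbb E\psi(\mathcal A(D'))+\delta$ for all neighbors $D,D'$ and all measurable $\psi$ with values in $[0,1]$. This is equivalent to the usual formulation with events.

**Lemma 1** ([1]). Let $L$ be the log-likelihood ratio of $\mathcal A(D)$ against $\mathcal A(D')$, evaluated at $\mathcal A(D)$. Then $\mathcal A$ is $(\epsilon,\delta)$-differentially private if and only if $\mathbb E(1-e^{\epsilon-L})_+\le\delta$ for all neighbors. If $L\sim\mathcal N(p^2/2,p^2)$, this expectation equals
$$\delta_\epsilon(p)=\Phi\Big(\frac p2-\frac\epsilon p\Big)-e^\epsilon\Phi\Big(-\frac p2-\frac\epsilon p\Big),$$
which increases continuously and strictly from 0 to 1 on $p>0$.

Define $\mu$ by $\delta_\epsilon(\mu)=\delta$. The Frobenius sensitivity of $nS$ is $\sqrt2$ for $d\ge2$. The exactly calibrated *Gaussian mechanism* therefore uses a symmetric $N$ with independent centered Gaussian entries on and above the diagonal. Their variance is $2/\mu^2$ on the diagonal and $1/\mu^2$ off it, so $\|N\|_F/d\to1/\mu$ in probability.

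**Lemma 2** ([4, 8]). Let $W=\Gamma^T\Gamma\sim\mathcal W_d(m,I)$, where $\Gamma$ is an $m\times d$ standard Gaussian matrix and $m\ge d$.

(a) For $t\ge0$, each of the events $\lambda_{\min}(W^{1/2})<\sqrt m-\sqrt d-t$ and $\lambda_{\max}(W^{1/2})>\sqrt m+\sqrt d+t$ has probability at most $e^{-t^2/2}$.

(b) If $m/d\to1+\gamma$ with $\gamma>0$, then $\nu_{W/d}$ converges weakly in probability to a law $\pi_\gamma$ on the interval with endpoints $(\sqrt{1+\gamma}\pm1)^2$. The function $G(z)=\int(z-t)^{-1}d\pi_\gamma(t)$ satisfies $zG^2-(z-\gamma)G+1=0$. The moments of $\pi_\gamma$ of orders $1,2,-1,-2$ are $1+\gamma$, $(1+\gamma)(2+\gamma)$, $1/\gamma$ and $(1+\gamma)/\gamma^3$.

The next two lemmas are standard, and we include short proofs.

**Lemma 3.** Let $B=B_d$ be deterministic and symmetric, with $\|B\|_2\le C$ and $d\ge2$. Let $u,w$ be independent uniform unit vectors, or a uniform orthonormal pair.

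(a) Both $\mathbb E(u^TBu-\tau B)^2$ and $\mathbb E(u^TBw)^2$ are at most $2C^2/d$.

(b) If $\tau(B^2)-(\tau B)^2\to v$, then $\sqrt d\,(u^TBu-\tau B,\ w^TBw-\tau B)\Rightarrow\mathcal N(0,2vI_2)$.

*Proof.* The first expectation equals $2(\tau(B^2)-(\tau B)^2)/(d+2)$. Conditioning on $u$ bounds the second by $C^2/(d-1)$.

For (b), let $b_i$ be the eigenvalues of $B-(\tau B)I$, and write $u=z/\|z\|_2$ in an eigenbasis, with $z$ standard Gaussian. The first coordinate is $(d/\|z\|_2^2)\,d^{-1/2}\sum_ib_i(z_i^2-1)$. Lindeberg's theorem settles the independent case. Orthonormalizing $w$ against $u$ changes $w^TBw$ by $O_P(1/d)$, because $u^Tw$ and $u^TBw$ are $O_P(d^{-1/2})$. □

The minimizer $\Theta=\Theta_\rho(\Sigma)$ exists by coercivity if $\Sigma$ is within entrywise distance less than $\rho$ of a positive semidefinite matrix. It satisfies $\Theta^{-1}=\Sigma+\rho Z$ for a subgradient $Z$ of $\|\cdot\|_1$ at $\Theta$. Hence
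$$(\Theta^{-1})_{ii}=\Sigma_{ii}+\rho,\qquad\langle\Sigma,\Theta\rangle+\rho\|\Theta\|_1=d.\tag{1}$$

**Lemma 4** (cf. [16]). Whenever $\hat\Theta$ exists, $\mathcal E\le\|N\|_F/n$.

*Proof.* Let $\Delta=\hat\Theta-\Theta^*$. Monotonicity of subgradients gives
$$\frac{\|\Delta\|_F^2}{\|\Theta^*\|_2\|\hat\Theta\|_2}\le\operatorname{tr}(\Theta^{*-1}\Delta\hat\Theta^{-1}\Delta)=\langle\Theta^{*-1}-\hat\Theta^{-1},\Delta\rangle\le\langle S-\tilde S,\Delta\rangle.$$
Apply the Cauchy–Schwarz inequality. □

## 4. LOWER BOUND FOR ONE-SIDED MECHANISMS

In this section, we show that a small positive semidefinite noise reveals which of two random records is present.

**Theorem 1** (Lower bound). Fix $\epsilon>0$, $\delta\in(0,1)$ and $r>0$. For each $d$, take an $(\epsilon,\delta)$-differentially private one-sided mechanism on $n=n_d\ge1$ records. Assume that the mechanisms are additive, or that $n/(d^2\log d)\to\infty$. Then
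$$\limsup_{d\to\infty}\ \inf_D\ \Pr\big(\|N\|_F\le rd\big)\le\frac{\delta}{\delta_\epsilon(2/r)}.$$
The right side is less than one whenever $r<2/\mu$.

Nothing is assumed about the spectrum of the noise, so our test adapts to it. Fix constants $\eta,y_0>0$ and $b,b_0\ge0$. For $X\succeq0$ with eigenvalues $\lambda_i$, let $\omega_X$ be the measure with mass $b_0$ at $y_0$ and mass $b/d$ at each $\lambda_i+2\eta$. Define
$$\varphi_X(x)=-\int\frac{d\omega_X(y)}{x+y},\qquad a(X)=\int g_X(y)^2\,d\omega_X(y),\qquad v(X)=\operatorname{Var}_{\nu_X}(\varphi_X).$$
These are bounded uniformly in $d$, $X\succeq0$ and $x\ge0$.

**Lemma 5.** Consider mechanisms as in Theorem 1, and fix $p,\kappa>0$. Let $\chi=\chi_d$ map positive semidefinite matrices to $[0,1]$, and be Lipschitz in Frobenius norm uniformly in $d$. Suppose that
$$\chi(X)>0\quad\Longrightarrow\quad a(X)\ge p\sqrt{v(X)+\kappa}.\tag{2}$$
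In the non-additive case, suppose also that $\chi(X)=0$ for $\|X\|_F>C_0\sqrt d$, with $C_0$ fixed. If the records are independent uniform unit vectors, then
$$\limsup\ \mathbb E\chi(N/\sqrt d)\le\delta/\delta_\epsilon(p).$$

*Proof.* Constants $C$ below do not depend on $d$ or on the matrices.

*Step 1: the test.* For $Y\succeq0$ and unit vectors $u,w$, put $F(Y)=\varphi_Y(Y)$ and
$$T(Y)=\sqrt d\,\big(u^TF(Y)u-w^TF(Y)w\big),$$
$$\psi(Y;u,w)=\chi(Y)\,\Phi\left(\frac{T(Y)-2(\epsilon/p)\sqrt{v(Y)+\kappa}}{2\sqrt\kappa}\right).$$
Set $\psi=0$ outside the positive semidefinite cone. Since $\varphi_Y(x)=-b_0/(x+y_0)-b\,g_Y(x+2\eta)$, the resolvent identity gives, for $Y,Y'\succeq0$,
$$\sup_{x\ge0}|\varphi_Y(x)-\varphi_{Y'}(x)|\le\frac Cd\|Y-Y'\|_*,\qquad\|F(Y)-F(Y')\|_2\le C\|Y-Y'\|_2.\tag{3}$$
Thus, on the cone and in Frobenius norm, $v=\tau(F^2)-(\tau F)^2$ is $C$-Lipschitz and $\psi$ is $C\sqrt d$-Lipschitz.

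*Step 2: a fixed noise matrix.* Fix $X\succeq0$. Let $u,w$ be independent and uniform, and put $t=d^{-1/2}$ and $R_y=(X+yI)^{-1}$. By (3) and the Sherman–Morrison formula,
$$T(X+tuu^T)=T(X)+\int\frac{(u^TR_yu)^2-(w^TR_yu)^2}{1+t\,u^TR_yu}\,d\omega_X(y)+O(1/d).$$
By Lemma 3(a), the integral is within $O(d^{-1/2})$ of $a(X)$ in $L^1$.

Consider any sequence $X_d$ along which $a(X_d)$, $v(X_d)$ and $\chi(X_d)$ converge, the first two to $a$ and $v$. Lemma 3(b) gives $T(X_d+tuu^T)\Rightarrow\mathcal N(a,4v)$. Exchanging $u$ and $w$ gives $T(X_d+tww^T)\Rightarrow\mathcal N(-a,4v)$. Either perturbation changes $\chi$ and $v$ by $O(t)$.

Let $P_+(X)=\mathbb E\psi(X+tuu^T;u,w)$ and $P_-(X)=\mathbb E\psi(X+tww^T;u,w)$. Every sequence has a subsequence of the above kind. Therefore, uniformly in $X\succeq0$,
$$P_\pm(X)=\chi(X)\,\Phi\left(\pm\frac{a(X)}{2\sqrt{v(X)+\kappa}}-\frac\epsilon p\right)+o(1).$$
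By (2), again uniformly,
$$P_+(X)-e^\epsilon P_-(X)\ge\chi(X)\,\delta_\epsilon(p)-o(1).\tag{4}$$

*Step 3: privacy.* Fix an index $j$. Let $u=x_j$, and obtain $D'$ by replacing $x_j$ with an independent uniform $w$. Let $X$ and $X'$ be $N/\sqrt d$ on $D$ and on $D'$. Conditionally on all records and on $w$, apply Definition 2 to
$$\tilde S\longmapsto\psi\Big(t\big(n\tilde S-\textstyle\sum_{i\ne j}x_ix_i^T\big);u,w\Big).$$
After averaging, we obtain
$$\mathbb E\psi(X+tuu^T;u,w)\le e^\epsilon\,\mathbb E\psi(X'+tww^T;u,w)+\delta.$$
For an additive mechanism, $X$ and $X'$ have the same law and each is independent of $(u,w)$. Then (4) finishes the proof.

*Step 4: data-dependent noise.* Let $K=\{X\succeq0:\|X\|_F\le C_0\sqrt d\}$. Let $Q$ round $K$ to a $1/d$-net of $K$, and send all other positive semidefinite matrices to one fixed such matrix outside $K$. We can arrange that $Q$ takes $\exp(O(d^2\log d))$ values.

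Adding a positive semidefinite matrix to $X\succeq0$ cannot decrease its norm, so the tests vanish when the noise is outside $K$. By Step 1, replacing $X,X'$ with $Q(X),Q(X')$ changes both sides of the last inequality by $O(d^{-1/2})$. Also $\chi(Q(X))=\chi(X)+O(1/d)$.

Since the records are independent, their mutual informations with $Q(X)$ satisfy
$$\sum_iI(Q(X);x_i)\le I(Q(X);D)=O(d^2\log d).$$
Choose $j$ with $I(Q(X);x_j)=o(1)$. By Pinsker's inequality, the joint law of $Q(X)$ and $(u,w)$ is within $o(1)$ of the product law in total variation. The same holds for $Q(X')$, because $(X',w,u)$ has the law of $(X,u,w)$. Hence
$$\mathbb EP_+(Q(X))\le e^\epsilon\,\mathbb EP_-(Q(X))+\delta+o(1),$$
and (4) applies again. □

*Proof of Theorem 1.* Fix $0<p<2/r$. Choose $\eta>0$ so that $R=r+2\eta$ satisfies $p<2/R$. Let $\chi(X)$ equal 1 for $\|X\|_F\le r\sqrt d$ and 0 for $\|X\|_F\ge(r+\eta)\sqrt d$, and be linear in $\|X\|_F$ in between.

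Suppose $\chi(X)>0$, and let $\nu=\nu_{X+\eta I}$. Then $\int x^2d\nu\le R^2$ and $\int x\,d\nu\le R$. For a small $\theta>0$, put
$$c=\frac2{R^2},\qquad f(x)=\frac x{1+\theta x},\qquad g(x)=\int\frac{d\nu(y)}{x+y}.$$
Take $b=2$, $b_0=c/\theta^2$ and $y_0=\eta+1/\theta$. Then $\varphi_X(x-\eta)=cf(x)-2g(x)-c/\theta$, so
$$a(X)=c\Big(\int\frac{d\nu}{1+\theta x}\Big)^2+2\int g^2d\nu,\qquad v(X)\le\int(cf-2g)^2d\nu.$$
The terms $\int g^2d\nu$, which we cannot control, cancel in $2a-v$. Moreover, symmetrization and Jensen's inequality give
$$\int fg\,d\nu=\frac12\iint\frac{f(x)+f(y)}{x+y}\,d\nu\,d\nu\ge\frac12\iint\frac{d\nu\,d\nu}{1+\theta(x+y)}\ge\frac1{2(1+2\theta R)}.$$
Using Jensen's inequality once more, together with $\int f^2d\nu\le R^2$, we get
$$2a(X)-v(X)\ge\frac{2c}{(1+\theta R)^2}+\frac{2c}{1+2\theta R}-c^2R^2.\tag{5}$$
As $\theta\to0$, the right side tends to $4c-c^2R^2=4/R^2>p^2$. Fix $\theta,\kappa>0$ for which it is at least $p^2+\kappa$. Then $2a\ge p^2+(v+\kappa)\ge2p\sqrt{v+\kappa}$, which is (2).

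Finally, $\inf_D\Pr(\|N\|_F\le rd)\le\mathbb E\chi(N/\sqrt d)$. Apply Lemma 5 and let $p\uparrow2/r$. □

The same test also shows that the noise must be large in many directions.

**Lemma 6.** Fix $\epsilon,p>0$ and $\delta\in(0,1)$. For additive one-sided $(\epsilon,\delta)$-differentially private mechanisms, with probability at least $1-\delta/\delta_\epsilon(p)-o(1)$, more than $d/2$ eigenvalues of $N$ exceed $\sqrt d/(11p)$.

*Proof.* Take $b=0$, $b_0=1$, $y_0=1/(11p)$ and $\kappa=p^2$. Put $q=y_0g_X(y_0)\in(0,1]$. Then $a=q^2/y_0^2$ and $v\le q(1-q)/y_0^2$. Let $\chi$ equal 0 for $q\le1/5$ and 1 for $q\ge1/4$, and be linear in $q$ in between.

If $q>1/5$, then $v\le100y_0^2a^2$ and $a>4p^2$. So $p^2(v+\kappa)\le(\frac{100}{121}+\frac1{16})a^2\le a^2$, and (2) holds. If at least half of the eigenvalues of $X$ are at most $y_0$, then $q\ge1/4$ and $\chi(X)=1$. Apply Lemma 5. □

**Remark 1.** A positive $\delta$ is necessary for additive one-sided noise, by the familiar scalar argument (cf. [3]). Compare the zero dataset with a neighbor containing $e_i$. This gives $\Pr(N_{ii}<k+1)\le e^\epsilon\Pr(N_{ii}<k)+\delta$, and so
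$$\Pr(N_{ii}<k)\le\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}\qquad(k=0,1,\dots).$$
For $\delta=0$ this is impossible. The failure of pure privacy for the Wishart mechanism is known [11]. By (1), $\hat\Theta$ determines the diagonal of $\tilde S$, so the pure privacy claim in Theorem 3 of [16] fails even if only $\hat\Theta$ is released.

## 5. SQUARE-ROOT WISHART PERTURBATION

The proof of Theorem 1 uses the test function $cx-2\int(x+y)^{-1}d\nu(y)$. This suggests a noise whose density is a Gaussian weight times $\prod_{i<j}(\lambda_i+\lambda_j)$. Up to a power of the determinant, this is the density of the square root of a Wishart matrix.

---

**Algorithm 1** Square-Root Wishart Perturbation

**Input:** $D=(x_i)_{i=1}^n$ with $\|x_i\|_2\le1$, a penalty $\rho>0$, an integer $m>d$, and a scale $s>0$.

1. Draw $W\sim\mathcal W_d(m,I)$ and compute its positive definite square root $M=W^{1/2}$.
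2. Set $N=sM$ and $\tilde S=S+N/n$.
3. **Return** $\tilde S$ and $\hat\Theta=\Theta_\rho(\tilde S)$.

---

The density of $W$ is proportional to $(\det W)^{(m-d-1)/2}e^{-\operatorname{tr}W/2}$. The map $M\mapsto M^2$ has Jacobian $\prod_{i\le j}(\lambda_i+\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $M$. Hence $M$ has density proportional to $e^{-U(M)}$, where
$$U(M)=\tfrac12\operatorname{tr}M^2-m_0\log\det M-\tfrac12\log\det(M\otimes I+I\otimes M),\qquad m_0=m-d-\tfrac12,$$
and $U=\infty$ unless $M\succ0$. For neighbors, $A=n(S-S')$ has the form $xx^T-yy^T$, so $\|A\|_2\le1$ and $\|A\|_F^2\le2$. The privacy loss is
$$L=U(M+A/s)-U(M).$$

Write $U_A',U_A'',U_A'''$ for the derivatives of $U$ in a symmetric direction $A$. Direct differentiation gives
$$U_A'=\operatorname{tr}(MA)-m_0\operatorname{tr}(M^{-1}A)-\sum_k\operatorname{tr}\big((M+\lambda_kI)^{-1}A\big),\tag{6}$$
$$U_A''=\|A\|_F^2+m_0\operatorname{tr}\big[(M^{-1}A)^2\big]+\sum_k\operatorname{tr}\big[((M+\lambda_kI)^{-1}A)^2\big]+\sum_{i,k}\frac{A_{ii}A_{kk}}{(\lambda_i+\lambda_k)^2}.\tag{7}$$
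The last sum is written in an eigenbasis of $M$.

**Lemma 7.** Let $\ell>0$ and $K_A=(1+m/\ell^2)\|A\|_F^2$. At every $M\succeq\ell I$, we have $U_A''\le K_A$ and $|U_A'''|\le2m\|A\|_2\|A\|_F^2/\ell^3$. Moreover, if $|t|\,\|A\|_2\le\ell$, then
$$\mathbb E\big[e^{tU_A'(M)}\mathbf 1\{M\succeq2\ell I\}\big]\le e^{K_At^2/2}.\tag{8}$$

*Proof.* Each of the last two sums in (7) is at most $d\|A\|_F^2/(4\ell^2)$, which gives the first bound.

The third derivative of $\log\det$ at $P$ in direction $H$ is at most $2\|P^{-1}\|_2^3\|H\|_2\|H\|_F^2$ in absolute value. For the tensor term, $\|P^{-1}\|_2\le1/(2\ell)$, $\|H\|_2\le2\|A\|_2$ and $\|H\|_F^2\le4d\|A\|_F^2$. The second bound follows, since $2m_0+d\le2m$.

If $M\succeq2\ell I$, Taylor's theorem gives $-U(M)+tU_A'(M)\le-U(M-tA)+K_At^2/2$. Exponentiate and integrate over such $M$. Translation invariance of Lebesgue measure yields (8). □

We begin with a guarantee that holds in every dimension.

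**Theorem 2** (Explicit privacy guarantee). Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $\Lambda=\ln(2/\delta)$. With $m=\lceil4(\sqrt d+\sqrt{2\Lambda})^2\rceil$ and $s=10\sqrt\Lambda/\epsilon$, Algorithm 1 is $(\epsilon,\delta)$-differentially private, and
$$\mathbb E\,\mathcal E\le\frac{\mathbb E\|N\|_F}n=O\Big(\frac{d\sqrt\Lambda+\sqrt d\,\Lambda}{n\epsilon}\Big).$$

*Proof.* Take $\ell=\sqrt m/4$, so that $K_A\le34$. By Lemma 2(a), $M\succeq2\ell I$ except with probability $\delta/2$. Both $1/s$ and $t=\sqrt{\Lambda/17}$ are at most $\ell$. By (8) and Markov's inequality,
$$\Pr\big(M\succeq2\ell I,\ U_A'>\sqrt{68\Lambda}\big)\le e^{-\Lambda}=\delta/2.$$
Thus, with probability at least $1-\delta$, Taylor's theorem gives $L\le\sqrt{68\Lambda}/s+17/s^2\le\epsilon$. Privacy follows from Lemma 1. The error bound follows from $\mathbb E\|N\|_F^2=s^2md$ and Lemma 4. □

Next, we find the exact limiting privacy of the mechanism.

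**Theorem 3** (Matching upper bound). Fix $\epsilon,\gamma,s>0$, and let $m=\lceil(1+\gamma)d\rceil$. The least $\delta$ for which Algorithm 1 is $(\epsilon,\delta)$-differentially private converges to $\delta_\epsilon(2/s)$. Also, $\|N\|_F/d\to s\sqrt{1+\gamma}$ in probability.

In particular, fix $\delta\in(0,1)$ and $r>2/\mu$. For suitable $s$ and $\gamma$, the algorithm is $(\epsilon,\delta)$-differentially private for all large $d$ and all $n$, and $\Pr(\|N\|_F\le rd)\to1$.

*Proof.* The statement about the norm holds because $\|M\|_F^2\sim\chi^2_{md}$.

Take any sequence of neighboring pairs. Write $A=\alpha uu^T-\beta ww^T$, with $u,w$ orthonormal and $\alpha,\beta\in[0,1]$. Pass to a subsequence on which $\alpha$ and $\beta$ converge, and let $k\le2$ be the limit of $\alpha^2+\beta^2$. By orthogonal invariance, we may take $(u,w)$ to be a uniform orthonormal pair independent of $M$.

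*Step 1: expansion.* Let $X=M/\sqrt d$. By Lemma 2, its spectrum lies in a fixed interval $[2\ell_0,C]$ with $\ell_0>0$, with probability tending to one. Also $\nu_X\to\nu$ in probability, where $\nu$ is the image of $\pi_\gamma$ under the square root. Lemma 7 with $\ell=\ell_0\sqrt d$ gives
$$L=\frac{U_A'}s+\frac{U_A''}{2s^2}+o_P(1).$$
Define
$$g(x)=\int\frac{d\nu(y)}{x+y},\qquad\xi(x)=x-\frac\gamma x-g(x),$$
$$V=\int\xi^2d\nu,\qquad J=1+\gamma\Big(\int\frac{d\nu}x\Big)^2+\int g^2d\nu.$$

By (6), $U_A'=\sqrt d\operatorname{tr}(BA)$, where $B=X-(m_0/d)X^{-1}-g_X(X)$. On the above event $\|B\|_2$ is bounded, and $\tau(B^2)\to V$ in probability. Inequality (8), in direction $I$ and with $t=\pm d^{-1/2}$, shows that $U_I'=O_P(\sqrt d)$. Since $U_I'=d^{3/2}\tau B$, we have $\tau B=O_P(1/d)$. Lemma 3(b), applied conditionally on $X$, now gives $U_A'\Rightarrow\mathcal N(0,2kV)$.

For a symmetric $R$,
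$$\operatorname{tr}[(RA)^2]=\alpha^2(u^TRu)^2+\beta^2(w^TRw)^2-2\alpha\beta(u^TRw)^2.$$
If $\|R\|_2$ is bounded, Lemma 3(a) puts this within $O(d^{-1/2})$ of $(\alpha^2+\beta^2)(\tau R)^2$ in $L^1$. Use this in (7) with $R=X^{-1}$ and with $R=(X+yI)^{-1}$, integrating the latter against $\nu_X$. The last sum in (7) is at most $\|A\|_*^2/(4\ell^2)=O(1/d)$ in absolute value. Hence $U_A''\to kJ$ in probability.

*Step 2: $V=1$ and $J=2$.* Symmetrization gives $\int xg\,d\nu=\frac12$ and $\int(g/x)\,d\nu=\frac12(\int x^{-1}d\nu)^2$. By Lemma 2(b), $\int x^2d\nu=1+\gamma$ and $\int x^{-2}d\nu=1/\gamma$. Expanding $\xi^2$, we find
$$V=(1+\gamma)+\gamma+\int g^2d\nu-2\gamma-1+\gamma\Big(\int\frac{d\nu}x\Big)^2=J-1.$$

For a second relation, let $h$ be analytic in the right half-plane. Multiply $G^2=(1-\gamma/z)G-1/z$ by $h$ and integrate around the support of $\pi_\gamma$, within that half-plane. This gives
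$$\iint\frac{h(t)-h(t')}{t-t'}\,d\pi_\gamma\,d\pi_\gamma=\int h(t)\Big(1-\frac\gamma t\Big)d\pi_\gamma.$$
Take $h(z)=\sqrt z\,\xi(\sqrt z)$. The right side is $V+\int\xi g\,d\nu$. On the left side, use
$$\frac{x\xi(x)-y\xi(y)}{x^2-y^2}=\frac12\,\frac{\xi(x)-\xi(y)}{x-y}+\frac12\,\frac{\xi(x)+\xi(y)}{x+y}.$$
By the definition of $\xi$, the first term integrates to $J/2$. The second integrates to $\int\xi g\,d\nu$. Thus $J=2V$, and therefore $V=1$ and $J=2$.

*Step 3: conclusion.* We have shown that $L\Rightarrow\mathcal N(p^2/2,p^2)$ with $p=\sqrt{2k}/s\le2/s$. Equality holds when a unit vector is replaced by an orthogonal one. The function $L\mapsto(1-e^{\epsilon-L})_+$ is bounded and continuous, and the sequence of neighbors was arbitrary. Lemma 1 gives the limit $\delta_\epsilon(2/s)$. For the last assertion, choose $s>2/\mu$ and $\gamma>0$ with $s\sqrt{1+\gamma}<r$. □

**Remark 2.** Step 1 also applies to ordinary Wishart noise $N=sW/\sqrt d$ with $m/d\to1+\gamma$. For $M=W/\sqrt d$, the potential is $\frac{\sqrt d}2\operatorname{tr}M-\frac{m-d-1}2\log\det M$. Then $\nu=\pi_\gamma$ and $\xi(x)=\frac12(1-\gamma/x)$, and Lemma 2(b) gives $V=1/(4\gamma)$ and $J=1/(2\gamma)$. The critical scale is therefore $s=1/(\mu\sqrt\gamma)$.

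At this scale, the squared ratio of $\|N\|_F$ to $d/\mu$ tends to $(1+\gamma)(2+\gamma)/\gamma$. Subtracting the lower spectral edge, as proposed in [13], changes it to $(5z^2-4z+1)/(z^2-1)$, where $z=\sqrt{1+\gamma}$. Gaussian noise needs a shift of $(2+o(1))\sqrt d/\mu$, which gives a squared ratio of $1+4$. Optimizing over $\gamma$ yields Table 1. The shifted noises are positive semidefinite with probability $1-o(1)$, and conditioning on this event changes $\delta$ by $o(1)$.

**Table 1:** Best limiting Frobenius norm of the noise, relative to the Gaussian mechanism.

| Positive semidefinite noise | Ratio |
|---|---|
| Wishart, with scale and $\gamma$ optimized | $1+\sqrt2\approx2.414$ |
| Shifted Gaussian | $\sqrt5\approx2.236$ |
| Shifted Wishart, with scale and $\gamma$ optimized | $\sqrt{2+\sqrt5}\approx2.058$ |
| **Square-root Wishart, $\gamma\downarrow0$** | **2** |
| **Lower bound (Theorem 1)** | **2** |

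## 6. SPARSE INVERSE COVARIANCE ESTIMATION

We now return to the estimator of Definition 1. Throughout this section, $\epsilon>0$ and $\delta\in(0,1)$ are fixed, and $\tilde S$ is $(\epsilon,\delta)$-differentially private. We first identify the best constant in bounds of the form used in [16].

**Theorem 4.** (a) For every $r>2/\mu$, Algorithm 1 with suitable parameters has $\mathcal E\le rd/n$ with probability $1-o(1)$, uniformly in $n$, $\rho$ and $D$.

(b) Let $n$ be a multiple of $d$, with $n/d^2\to\infty$ and $n\rho\to0$. Let $D$ contain each coordinate vector $n/d$ times. For all additive one-sided mechanisms and every fixed $r>0$,
$$\limsup\ \Pr(\mathcal E\le rd/n)\le\delta/\delta_\epsilon(2/r).$$

*Proof.* Part (a) follows from Theorem 3 and Lemma 4.

In (b), $\Theta^*=\theta I$ with $\theta=(1/d+\rho)^{-1}\le d$. The optimality condition gives $\hat\Theta^{-1}=\theta^{-1}I+B$, where $B=N/n+\rho(Z-I)$ and $\|Z-I\|_F\le d$. Since $B\succeq-\rho dI$ and $\rho d^2\to0$, we have $\|\hat\Theta\|_2\le(1+o(1))\theta$.

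If $b_i$ are the eigenvalues of $B$, those of $\Theta^*-\hat\Theta$ are $\theta^2b_i/(1+\theta b_i)$. Therefore
$$\mathcal E\ge(1-o(1))\frac{\|B\|_F}{1+d\|B\|_F}.$$
Because $d^2/n\to0$, the event $\mathcal E\le rd/n$ implies $\|B\|_F\le(r+o(1))d/n$. It then implies $\|N\|_F\le n\|B\|_F+n\rho d\le(r+o(1))d$. Apply Theorem 1 and the continuity of $\delta_\epsilon$. □

The example in (b) has a small penalty. A large penalty removes off-diagonal Gaussian noise, but it cannot remove the bias caused by positive semidefinite noise.

**Theorem 5.** Let $n$, $\rho$ and $D$ depend arbitrarily on $d$.

(a) Fix $p>\mu$. For all additive one-sided mechanisms, with probability at least $1-\delta/\delta_\epsilon(p)-o(1)$,
$$\|\hat\Theta-\Theta^*\|_F\ge\frac14\min\Big\{\frac{\sqrt d}\rho,\ \frac d{11p\,n\rho^2}\Big\}-\frac{4\operatorname{tr}S}{\rho^2}.$$

(b) If $n\rho/\sqrt{\log d}\to\infty$, then for the Gaussian mechanism, with probability $1-o(1)$, $\hat\Theta$ exists and
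$$\|\hat\Theta-\Theta^*\|_F\le\frac{2\sqrt d}{\mu n\rho^2}+\frac{8\operatorname{tr}S}{\rho^2}.$$

*Proof.* Let $E$ be symmetric with $|E_{ij}|\le\rho/4$, and put $r_i=\rho+E_{ii}$ and $\Theta=\Theta_\rho(S+E)$. By (1),
$$\sum_i(r_i\Theta_{ii}-1)+\frac{3\rho}4\sum_{i\ne j}|\Theta_{ij}|\le0.$$
Also $\Theta_{ii}\ge1/(\Theta^{-1})_{ii}=1/(r_i+S_{ii})$, so $1-r_i\Theta_{ii}\le S_{ii}/r_i$. Putting absolute values in the first sum thus increases it by at most $2\sum_iS_{ii}/r_i$. Since $r_i\ge3\rho/4$, we obtain
$$\|\Theta_\rho(S+E)-\operatorname{diag}(1/r_i)\|_1\le4\operatorname{tr}S/\rho^2.\tag{9}$$

For (b), $E=N/n$ satisfies the entrywise condition with probability $1-o(1)$. In that case,
$$\|\operatorname{diag}(1/r_i)-I/\rho\|_F\le\frac4{3\rho^2}\Big(\sum_iE_{ii}^2\Big)^{1/2}=\Big(\frac{4\sqrt2}3+o_P(1)\Big)\frac{\sqrt d}{\mu n\rho^2}.$$
Apply (9) with this $E$ and with $E=0$.

For (a), work on the event of Lemma 6. There is a projection $P$ of rank at least $d/2$ with $N/n\succeq k\rho P$, where $k=\sqrt d/(11p\,n\rho)$. By (1), $\langle I+kP,\rho\hat\Theta\rangle\le d$. Hence
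$$\frac{kd}2\le\langle I+kP,\ I-\rho\hat\Theta\rangle\le(1+k)\sqrt d\,\|I-\rho\hat\Theta\|_F.$$
This gives $\|\hat\Theta-I/\rho\|_F\ge\frac{\sqrt d}{4\rho}\min\{1,k\}$. Apply (9) with $E=0$. □

**Remark 3.** Fix $\rho$ and take $n=\lceil\sqrt d\rceil$. On every dataset, Gaussian noise gives error $O(1)$. Every additive one-sided mechanism gives error $\Omega(\sqrt d)$, with the probability in Theorem 5(a). By (9), the constant estimate $I/\rho$ has error at most $4/\rho^2$. So for fixed $\rho$ and any $n=o(d)$, with that probability, covariance perturbation with additive one-sided noise is eventually worse than ignoring the data. This concerns the plug-in estimator of Definition 1. It does not cover estimators that first subtract the mean of the noise and thereby give up $\tilde S\succeq S$.

## 7. REFERENCES

[1] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *ICML*, 2018.

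[2] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar, "Unconditional differentially private mechanisms for linear queries," in *STOC*, 2012.

[3] B. M. Case, J. Honaker, and M. Movahedi, "The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy," arXiv:2110.08177, 2021.

[4] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] J. Dong, W. J. Su, and L. Zhang, "A central limit theorem for differentially private query answering," in *NeurIPS*, 2021.

[6] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[7] C. Dwork, K. Talwar, A. Thakurta, and L. Zhang, "Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis," in *STOC*, 2014.

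[8] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik*, vol. 1, 1967.

[9] S. Narayanan, "Better and simpler lower bounds for differentially private statistical estimation," arXiv:2310.06289, 2023.

[10] V. S. Portella and N. J. A. Harvey, "Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes," arXiv:2404.17714, 2024.

[11] A. D. Sarwate, "Retraction for Symmetric matrix perturbation for differentially-private principal component analysis," online note, 2017.

[12] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *NeurIPS*, 2018.

[13] O. Sheffet, "Private approximations of the 2nd-moment matrix using existing techniques in linear regression," arXiv:1507.00056, 2015.

[14] W. Su, X. Guo, and H. Zhang, "Differentially private precision matrix estimation," arXiv:1909.02750, 2019.

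[15] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory V: Noncommutative Hilbert transforms," *Inventiones Mathematicae*, vol. 132, 1998.

[16] D. Wang, M. Huai, and J. Xu, "Differentially private sparse inverse covariance estimation," in *IEEE GlobalSIP*, 2018.

[17] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.
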